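# Approximate Counting and the Order Sensitivity of Backtrack-free Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the solutions of a constraint network can be counted using a solver that only tests whether a partial assignment extends to a solution. The *order sensitivity* of a network is the largest factor by which changing the variable ordering can change the number of drawn values that SampleSearch repairs. (On non-Boolean domains, refuted variables are postponed.) It is always an integer.

If the sensitivity is 1, we construct an unbiased importance weight of constant relative variance. This gives a $(1\pm\varepsilon)$-approximation with a number of solver calls polynomial in $1/\varepsilon$, the number $n$ of variables and the domain size $q$. If the solution set is within Hausdorff distance $s$ of an unknown set of sensitivity 1, for a given $s$, cost $(nq)^{O(s+1)}\varepsilon^{-2}$ suffices. If the sensitivity is at most a given $k$, then $O(n^2q)$ calls yield a probabilistic lower bound $L$ and a certain upper bound $L^{20(k+1)}$. For each fixed $k\ge2$, no black-box algorithm with polynomially many calls achieves a constant exponent below $k$.

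## Introduction

This paper relates the accuracy of solver-based counting to a quantity that a backtracking sampler computes as it runs: the number of drawn values it has to repair.

The *SampleSearch* scheme of (Gogate & Dechter 2007) draws values one variable at a time and uses systematic search to replace those that cannot be extended to a solution. It samples from the backtrack-free distribution, and its importance weight is an unbiased estimate of the solution count, as in (Knuth 1975). The Markov inequality then gives a lower bound (Gomes *et al.* 2007). This analysis does not say when the estimate is accurate, and it gives no upper bound.

If arbitrary hash constraints may be added to the formula, a solver suffices for approximate counting (Stockmeyer 1985). Those constraints can destroy the structure that made the formula easy to solve. When the solver is only asked about partial assignments, the general guarantees are exponential (Ron & Tsur 2014; Clinch *et al.* 2026).

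Polynomial schemes are known for several classes with an exchange property. A fully polynomial randomized approximation scheme (FPRAS) for the bases of a matroid was given in (Anari *et al.* 2019), following a factor-2 approximation of the logarithm of the count (Anari, Oveis Gharan, & Vinzant 2018). More recently, (Anari 2026) analyzed a flip-and-repair walk for skew-determinantal distributions. An FPRAS for the common bases of two matroids appears in (OpenAI 2026; Chen & Liu 2026), and the latter paper applies it to Euler tours. These results start from one or two matroids, or from a matrix representation.

We instead classify all finite-domain networks by their *order sensitivity* $\kappa$, which measures how much the number of repairs depends on the variable ordering. We obtain four results.

First, we give an estimator that is unbiased for every network and has constant relative variance when $\kappa=1$ (Theorem 2 and Corollary 1). It runs a Markov chain on the *draws* of SampleSearch. When $\kappa=1$, every assignment carries a matroid of its own. These matroids need not be restrictions of a common matroid, and any number of values of a variable may be inconsistent.

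Second, the method tolerates solution sets within Hausdorff distance $s$ of an unknown set with $\kappa=1$, at cost $(nq)^{O(s+1)}$ per sample (Theorem 3).

Third, given a bound $\kappa\le k$, two passes through the backtrack-free space bound the count from both sides. The logarithms of the two bounds differ by a factor $O(k)$, and the upper bound holds on every execution (Theorem 4).

Fourth, for black-box algorithms the factor $O(k)$ is optimal up to a constant, and so is the exponent $O(s)$ for $s$ up to a small power of $n$ (Theorem 5). Approximation is NP-hard for explicit networks with $\kappa\le2$ (Proposition 3). Since $\kappa$ is an integer, the condition $\kappa=1$ cannot be relaxed to any weaker bound on $\kappa$.

## Background

A constraint network $F$ has variables $X_1,\dots,X_n$ with domains $D_i$ of size at most $q$, where $q\ge2$. A cnf formula is an example with $q=2$. Let $\Omega=\prod_iD_i$, and let $S\subseteq\Omega$ be the set of solutions, assumed nonempty. We write $[n]=\{1,\dots,n\}$, and $x_T$ for the restriction of $x\in\Omega$ to $T\subseteq[n]$.

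A partial assignment is *consistent* if it extends to a solution. A *solver call* decides whether a given partial assignment is consistent. Hamming distance is written $\operatorname{dist}$. For $M\subseteq\Omega$, we put $d_M(x)=\min_{y\in M}\operatorname{dist}(x,y)$.

### Importance Weights

With the uniform proposal, SampleSearch gives each variable in turn a uniformly random value among those consistent with the earlier choices. The product of the numbers of available values is the reciprocal of the probability of the resulting solution. This *weight* therefore has expectation $|S|$. More generally, if $W\ge0$ and $\mathbb EW\le|S|$, then $W/\alpha\le|S|$ with probability at least $1-1/\alpha$.

### The Repairs of SampleSearch

We draw all values in advance and regard the search as a deterministic function of the draw $x$.

**Algorithm 1** $\mathit{Repairs}(F,x,O)$

**Input:** a network $F$, a draw $x\in\Omega$ and an ordering $O$

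1. $K\leftarrow\emptyset$.
2. For each $i$ in the order $O$: if $x_{K\cup\{i\}}$ is consistent, add $i$ to $K$.
3. Return $R_O(x)=n-|K|$.

For Boolean variables, refuting a value implies the opposite value. Thus $R_O(x)$ is exactly the number of variables on which the output of SampleSearch differs from the draw. For larger domains, Algorithm 1 describes the variant that postpones refuted variables to the end.

The final set $K$ is maximal subject to the consistency of $x_K$. Every such maximal set arises from some ordering, by putting its elements first. Hence
$$\min_O R_O(x)=d_S(x).$$

**Definition 1 (Order sensitivity).** The *order sensitivity* $\kappa$ of $S$ is the least real number $\kappa\ge1$ such that $R_O(x)\le\kappa R_{O'}(x)$ for all $x$, $O$ and $O'$. We call $S$ *order-insensitive* if $\kappa=1$.

**Example 1.** In $(\neg A\vee\neg B)\wedge(\neg A\vee\neg C)$, the all-true draw needs two repairs if $A$ comes first and one if $A$ comes last. Adding the clause $(\neg B\vee\neg C)$ makes the formula order-insensitive.

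Order-insensitivity does not make the ordinary weight accurate. A conjunction of $\ell$ disjoint clauses $(X\vee Y)$ has $\kappa=1$ and $3^\ell$ solutions. Its weight is a product of $\ell$ independent factors, each equally likely to be 2 or 4. Since $\sqrt8<2.9$, the weight exceeds $2.9^\ell$ only with exponentially small probability.

## Analysis

We first express sensitivity as an exchange property. We then prove the inequality that controls our estimator.

**Definition 2 (Exchange property).** For an integer $k\ge1$, the set $S$ has the *$k$-exchange property* if the following holds. Whenever $y\in S$ and a consistent partial assignment $u$ differs from $y$ on one variable, some solution extends $u$ and differs from $y$ on at most $k$ variables outside $u$.

For downward-closed Boolean sets this is the $k$-extendibility of (Mestre 2006).

**Proposition 1.**

*(a) Let $y\in S$, and let $u$ be a consistent partial assignment that differs from $y$ on at most $j$ variables. Then some solution extends $u$ and differs from $y$ on at most $\kappa j$ variables outside $u$.*

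*(b) The sensitivity $\kappa$ is the least integer $k\ge1$ for which $S$ has the $k$-exchange property.*

*Proof.* (a) Let $x$ be $y$ overwritten by $u$, so that $d_S(x)\le j$. Run Algorithm 1 with the variables of $u$ first. It keeps all of them and makes at most $\kappa j$ repairs. Any solution extending $x_K$ is as required.

(b) By (a), $S$ has the $\lfloor\kappa\rfloor$-exchange property. It remains to show that the $k$-exchange property implies $\kappa\le k$.

Fix $x$ and $O$, and let $K$ be the set kept by Algorithm 1. Let $y$ be a solution nearest to $x$, and suppose it differs from $x$ on $j$ variables of $K$. While some $i\in K$ has $y_i\ne x_i$, apply the exchange property to the restriction of $x$ to $\{i\}\cup\{l\in K:y_l=x_l\}$, and replace $y$ by the resulting solution.

After at most $j$ steps, $y$ extends $x_K$. By the maximality of $K$, it then differs from $x$ at every variable outside $K$. Each step changed at most $k$ such variables, so
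$$R_O(x)\le(d_S(x)-j)+kj\le k\,d_S(x).\qquad\square$$

**Proposition 2.** *$S$ is order-insensitive if and only if, for every $x\in\Omega$, the sets $T$ with $x_T$ consistent are the independent sets of a matroid on $[n]$.*

*Proof.* All bases of a matroid have the same size, which gives one direction.

Conversely, let $\kappa=1$, and let $J,K$ be maximal among the subsets of a set $T$ on which $x$ is consistent. We must show $|J|=|K|$. Choose a solution $y$ extending $x_J$. Let $x'$ equal $x$ on $T$ and $y$ elsewhere. For $x'$, the set $J\cup([n]\setminus T)$ is maximal consistent and leaves $|T|-|J|$ repairs. Any maximal consistent set containing $K$ meets $T$ in exactly $K$, so it leaves at least $|T|-|K|$ repairs. The two repair counts are equal, so $|K|\ge|J|$. Symmetry gives equality. $\square$

**Example 2.** On Boolean domains, the 1-exchange property is the axiom for delta-matroids (Bouchet 1987). On larger domains, the class contains the bases of nondegenerate multimatroids (Bouchet 1997), in which a consistent partial assignment excludes at most one value of each unassigned variable. It also contains all-different constraints with $|D_i|\ge n$, which can exclude many values.

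For a different kind of example, let each vertex of a graph either abstain or choose an incident edge and a label. When both endpoints choose the same edge, forbid an arbitrary set of label pairs. The conflicts of any one assignment are disjoint pairs of variables, so Proposition 2 applies. Conflict between values need not be transitive here, so in general no single matroid on the values describes the network.

The next theorem is the main step. For $f:\Omega\to\mathbb R$, let $\nabla_if$ be $f$ minus its uniform average over the $i$-th coordinate.

**THEOREM 1.** *Let $M\subseteq\Omega$ be order-insensitive, let $\rho_x$ be the rank function of its matroid at $x$, and let $0<t\le1$. Put*
$$w(x)=t^{d_M(x)}=t^{\,n-\rho_x([n])},\qquad w_i(x)=t^{\,n-\rho_x([n]\setminus\{i\})}.$$
*Then every $f:\Omega\to\mathbb R$ satisfies*
$$\sum_{i=1}^n\sum_xw_i(x)\,(\nabla_if(x))^2\ \ge\ t\,\min_{c\in\mathbb R}\sum_xw(x)\,(f(x)-c)^2.\tag{1}$$

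The proof uses the Bochner method for spectral gaps (Boudou *et al.* 2006). Obtaining a semidefinite inequality from the transitivity of matroid parallelism goes back to (Anari *et al.* 2019); see also (Chen *et al.* 2025). We need that inequality only at one assignment at a time, which is why the matroid may vary with $x$.

*Proof.* For $i\ne j$, put $w_{ij}(x)=t^{\,n-\rho_x([n]\setminus\{i,j\})}$. The rank $\rho_x(T)$ depends only on $x_T$. Hence $w_i$ does not depend on $x_i$, and $w_{ij}$ depends on neither $x_i$ nor $x_j$.

Define $\langle f,g\rangle=\sum_xwfg$ and $\mathcal Lf=\sum_i(w_i/w)\nabla_if$. Summing over $x_i$ first gives
$$\langle g,\mathcal Lf\rangle=\sum_i\sum_xw_i\,\nabla_ig\,\nabla_if.$$
Thus $\mathcal L$ is self-adjoint and positive semidefinite, and its kernel consists of the constants. It suffices to prove
$$\langle\mathcal Lf,\mathcal Lf\rangle\ge t\,\langle f,\mathcal Lf\rangle.\tag{2}$$
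Indeed, (2) shows that every nonzero eigenvalue of $\mathcal L$ is at least $t$, which is (1).

Fix $i\ne j$ and all the other coordinates. On $D_i\times D_j$ with the counting measure, $\nabla_i$ and $\nabla_j$ are commuting orthogonal projections, and $w_{ij}$ is constant. Therefore
$$\sum_xw_{ij}\,\nabla_if\,\nabla_jf=\sum_xw_{ij}\,(\nabla_i\nabla_jf)^2\ge0.$$
Subtracting these terms from the expansion of $\langle\mathcal Lf,\mathcal Lf\rangle$ gives
$$\langle\mathcal Lf,\mathcal Lf\rangle\ge\sum_x\sum_{i,j}A_{ij}(x)\,\nabla_if(x)\,\nabla_jf(x),\tag{3}$$
where $A_{ii}=w_i^2/w$ and $A_{ij}=w_iw_j/w-w_{ij}$ for $i\ne j$. We compute $A$ at a fixed $x$ by considering two cases.

Case (1): $i$ is a coloop, meaning that deleting $i$ lowers the rank. Then $w_i=tw$. By submodularity, $i$ remains a coloop after any other element $j$ is deleted, so $w_{ij}=tw_j$. Hence $A_{ii}=tw_i$, and $A_{ij}=0$ for all $j\ne i$.

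Case (2): neither $i$ nor $j$ is a coloop. Then $w_i=w_j=w$ and $A_{ii}=w$. Write $i\sim j$ if $i=j$ or if deleting both lowers the rank. This is parallelism of non-loops in the dual matroid, so it is an equivalence relation. For $i\ne j$, we have $w_{ij}=tw$ if $i\sim j$ and $w_{ij}=w$ otherwise. Hence $A_{ij}=(1-t)w$ if $i\sim j$, and $A_{ij}=0$ otherwise.

Combining the two cases,
$$A=t\,\operatorname{diag}(w_1,\dots,w_n)+(1-t)\,w\sum_C\mathbf 1_C\mathbf 1_C^{\mathsf T},$$
where $C$ ranges over the equivalence classes. The second term is positive semidefinite, so (3) implies (2). $\square$

### Computing a Weight of Bounded Variance

A *repair function* is a function $r:\Omega\to\{0,\dots,n\}$ that vanishes on $S$ and satisfies $r\ge d_S$. For every network, $R_O$ is a repair function.

A *step at level $t$* does nothing with probability $1/2$. Otherwise it picks a uniformly random variable and redraws its value uniformly, obtaining $x'$ from $x$. It moves to $x'$ with probability $\min\{1,t^{\,r(x')-r(x)}\}$. This chain is reversible with respect to the weights $t^{r(x)}$. We use it in annealed importance sampling (Neal 2001).

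Let $\beta=1-1/(2n)$, and let $m$ be the least integer with $\beta^m\le1/(nq)$. Then $1\le m\le\lceil2n\ln(nq)\rceil$ and $\beta^m\ge1/(2nq)$.

**Algorithm 2** $\mathit{AnnealedWeight}(F,r,\tau)$

1. Draw $x$ uniformly from $\Omega$, and set $W\leftarrow|\Omega|$.
2. For $j=1$ to $m$: set $W\leftarrow W\beta^{r(x)}$, then apply $\tau$ steps at level $\beta^j$ to $x$.
3. Return $W$ if $x\in S$, and $0$ otherwise.

**THEOREM 2.** *Let $r$ be a repair function, and let $\widehat W$ be the output of Algorithm 2.*

*(a) For every network and every $\tau$, $\mathbb E\widehat W=|S|$.*

*(b) Suppose that $|r-d_M|\le\sigma$ everywhere for some order-insensitive $M\subseteq\Omega$, and that*
$$\tau\ge2n\,(2nq)^{2\sigma+1}\bigl(n\ln(2nq^2)+\ln m\bigr).$$
*Then $\mathbb E\widehat W^2\le15|S|^2$.*

*Proof.* Let $x^j$ and $W_j$ be the state and the weight after $j$ iterations. Put $Z_j=\sum_x\beta^{jr(x)}$ and $\mu_j(x)=\beta^{jr(x)}/Z_j$.

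(a) We claim that $\mathbb E[W_j\,g(x^j)]=\sum_x\beta^{jr(x)}g(x)$ for every $g$. This holds for $j=0$. Multiplying the weight by $\beta^{r(x)}$ changes the measure on the right to $\beta^{(j+1)r(x)}$, and steps at level $\beta^{j+1}$ preserve that measure. The claim follows by induction. Now take $j=m$ and let $g$ be the indicator of $S$.

(b) Fix a level $t=\beta^j$ with $1\le j\le m$. Let $P$ be its transition matrix, put $v=t^r$, and take $w,w_i$ from Theorem 1. We have $t^\sigma w\le v\le t^{-\sigma}w$. If $x$ and $x'$ differ only at $i$, then $w_i(x)=w_i(x')\le\min\{w(x),w(x')\}$. Write $x^{i,a}$ for $x$ with its $i$-th value replaced by $a$. Then
$$\begin{aligned}
\frac12\sum_{x,x'}v(x)P(x,x')(f(x)-f(x'))^2
&\ge\frac{t^\sigma}{2n}\sum_i\sum_x\frac{w_i(x)}{2|D_i|}\sum_{a\in D_i}\bigl(f(x)-f(x^{i,a})\bigr)^2\\
&=\frac{t^\sigma}{2n}\sum_i\sum_xw_i\,(\nabla_if)^2\\
&\ge\frac{t^{2\sigma+1}}{2n}\min_c\sum_xv\,(f-c)^2 .
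\end{aligned}$$
So $P$ has spectral gap $\gamma\ge(2nq)^{-2\sigma-1}/(2n)$.

A lazy reversible chain with stationary law $\mu$ satisfies $|P^\tau(x,y)/\mu(y)-1|\le e^{-\gamma\tau}/\min\mu$ (Levin & Peres 2017, Section 12.2). Here $\min\mu_j\ge(t/q)^n\ge(2nq^2)^{-n}$, so $P^\tau(x,y)\le(1+1/m)\mu_j(y)$. The joint law of $(x^0,\dots,x^m)$ is therefore at most $e$ times $\mu_0\times\dots\times\mu_m$. It follows that
$$\mathbb E\widehat W^2\le e\,Z_0^2\Bigl(\prod_{j=0}^{m-1}\frac{Z_{j+2}}{Z_j}\Bigr)\frac{|S|}{Z_m}=e\,\frac{Z_0}{Z_1}\,Z_{m+1}\,|S|.$$

Since $r\le n$, we have $Z_0/Z_1\le\beta^{-n}\le2$. Since $r\ge d_S$ and $\beta^m\le1/(nq)$,
$$Z_{m+1}\le Z_m\le\sum_{y\in S}\sum_x(nq)^{-\operatorname{dist}(x,y)}\le|S|(1+1/n)^n\le e|S|.$$
Finally, $2e^2<15$. $\square$

**Exact Scheme.** If $\kappa=1$, then $R_O=d_S$ for every ordering. We can take $r=R_O$, $M=S$ and $\sigma=0$. Each evaluation of $r$ costs $n$ solver calls. Averaging $\lceil56/\varepsilon^2\rceil$ weights and applying the Chebyshev inequality gives the following.

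**Corollary 1.** *For an order-insensitive network and $0<\varepsilon<1$, $O(n^5q\log^2(nq)/\varepsilon^2)$ solver calls and polynomial additional time give an estimate in $(1\pm\varepsilon)|S|$ with probability at least $3/4$.*

By Theorem 2(a), the Markov lower bound computed from these weights remains valid when the network is not order-insensitive.

**Approximate Scheme.** We say that $S$ and $M$ are within *Hausdorff distance* $s$ if every point of either set is within Hamming distance $s$ of the other set. When $M$ is order-insensitive, $S$ may still have large sensitivity. In this case we replace $R_O$ by local search.

**THEOREM 3.** *Suppose we are given one solution and an integer $s\ge0$ such that $S$ is within Hausdorff distance $s$ of some unknown order-insensitive set $M$. Then an estimate in $(1\pm\varepsilon)|S|$ can be computed with probability at least $3/4$, using $(nq)^{O(s+1)}\varepsilon^{-2}$ operations and evaluations of $F$ on full assignments.*

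*Proof.* Set $r(x)=0$ for $x\in S$. For other $x$, start at the given solution. Repeatedly move to the lexicographically first solution that is within distance $6s+2$ of the current one and strictly closer to $x$. Let $y$ be the solution at which this stops, and set $r(x)=\operatorname{dist}(x,y)$. This is a repair function, and computing it takes $O(n(nq)^{6s+2})$ evaluations. Also $r\ge d_S\ge d_M-s$.

We claim that $r(x)\le d_M(x)+3s$. This is clear for $x\in S$, so let $x\notin S$.

Consider any $z\in M$ that is not nearest to $x$. The set on which $z$ agrees with $x$ is independent in the matroid of $M$ at $x$, and it is not a basis. It can therefore be enlarged by one element. By the 1-exchange property, changing at most two variables of $z$ gives a point of $M$ strictly closer to $x$.

Now choose $z\in M$ within distance $s$ of $y$. If the claim fails, then $\operatorname{dist}(x,z)\ge d_M(x)+2s+1$. At most $2s+1$ of the moves just described lead to $z'\in M$ with $\operatorname{dist}(x,z')\le\operatorname{dist}(x,z)-2s-1$. Choose $y'\in S$ within distance $s$ of $z'$. Then $\operatorname{dist}(y,y')\le6s+2$ and $\operatorname{dist}(x,y')<\operatorname{dist}(x,y)$. This contradicts the stopping rule.

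Apply Theorem 2 with $\sigma=3s$, and average as before. $\square$

For $s=0$ this is an FPRAS that needs the solver only to find a first solution.

It also applies to integer variables with an exchange property in unit steps. A set $J\subseteq\mathbb Z^n$ is a *jump system* (Bouchet & Cunningham 1995) if, for all $u,v\in J$, every unit step from $u$ toward $v$ either lands in $J$ or can be followed by a second unit step toward $v$ that does.

**Corollary 2.** *Given a membership test and one point of a jump system $J\subseteq\{0,\dots,p\}^n$, its size can be estimated within $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $n$, $p$ and $1/\varepsilon$.*

*Proof.* We may assume $p\ge1$. Let $B=\lceil2np^2/\varepsilon\rceil$. Represent each coordinate by a block of $2B$ bits, whose value is their sum minus $B$. Let $S$ be the set of strings that represent points of $J$.

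Take $y,y^*\in S$, and flip a bit of $y$ on which they differ. If they also differ in the opposite direction within that block, a second flip restores its value. Otherwise the flip is a unit step toward the point represented by $y^*$. The definition of a jump system then restores membership by flipping at most one more differing bit. So $S$ has the 1-exchange property.

For $0\le j\le p$ we have $1-j^2/B\le\binom{2B}{B+j}\big/\binom{2B}{B}\le1$. Hence $|S|\big/\binom{2B}{B}^n$ lies between $(1-\varepsilon/2)|J|$ and $|J|$. Apply Theorem 3 with $s=0$ and error $\varepsilon/2$. $\square$

## Bounding the Solution Counts from Both Sides

We now allow any sensitivity. A first pass of SampleSearch finds a solution $z$ and bounds the distance from $z$ to all other solutions. A second pass measures how many ways there are to move away from $z$. A *deviation* is a pair $(i,a)$ with $a\in D_i\setminus\{z_i\}$.

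**Algorithm 3** $\mathit{SampleSearchBounds}(F,k)$

1. Run SampleSearch with the uniform proposal, obtaining a solution $z$ and its weight $W_1$. Let $b$ be the number of variables that had at least two consistent values when they were assigned. If $b=0$, return $1$.
2. Set $h\leftarrow(k+1)b$ and $W_2\leftarrow1$. Let $u$ be the empty assignment.
3. Let $A$ be the set of deviations $(i,a)$ such that $X_i$ is unassigned in $u$ and $u\cup\{(i,a)\}$ is consistent.
4. If $|A|>h$: set $W_2\leftarrow W_2|A|/h$, add a uniformly random member of $A$ to $u$, and go to Step 3.
5. Return $W=\max\{W_1,W_2\}$.

**THEOREM 4 (Two-sided Bound).** *Algorithm 3 makes $O(n^2q)$ solver calls. If $k$ is an integer with $\kappa\le k$, then its output $W$ satisfies $\mathbb EW\le2|S|$, and on every execution*
$$|S|\le W^{5(k+1)}.$$

*Proof.* Step 1 and each of the at most $n+1$ executions of Step 3 use at most $nq$ calls. If $b=0$, then $|S|=1$. Assume $b\ge1$.

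The values of $z$ on the $b$ branching variables determine $z$ among all solutions. Applying Proposition 1(a) to these values shows that every solution has at most $h$ deviations. Let $A_0\supseteq A_1\supseteq\dots\supseteq A_J$ be the successive sets of Step 3, and put $N_j=|A_j|$.

*The expectation.* We know that $\mathbb EW_1=|S|$. Condition on $z$. The sequences of deviations at which the loop can stop form a prefix-free set. Such a sequence of length $J$ has probability $\prod_{j<J}N_j^{-1}$, so it contributes $h^{-J}$ to $\mathbb EW_2$.

Each sequence consists of deviations of some solution. The sequences belonging to a fixed solution use an alphabet of at most $h$ letters. By the Kraft inequality, their total contribution is at most 1. Thus $\mathbb EW_2\le|S|$, and $\mathbb EW\le2|S|$.

*The upper bound.* The *level* of a deviation in $A_0$ is the largest $j\le J$ for which it lies in $A_j$. Put $\lambda_j=(h/N_j)^2$ for $j<J$ and $\lambda_j=1$ for $j\ge J$. This sequence is nondecreasing and at most 1. Give each deviation $\delta$ of level $j$ the weight $\lambda(\delta)=\lambda_j$.

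List $A_0$ by decreasing level. If the $p$-th element has level $j$, then $N_j\ge p$. Hence
$$\sum_{\delta\in A_0}\lambda(\delta)\le\sum_{p\ge1}\min\{1,h^2/p^2\}\le2h.\tag{4}$$

Let $Y\subseteq A_0$ be the set of deviations of a solution $y$. After $j$ additions to $u$, Proposition 1(a) gives a solution that extends $u$ and differs from $y$ on at most $kj$ variables outside $u$. The deviations of $y$ on the other variables outside $u$ belong to $A_j$. So $|Y\setminus A_j|\le(k+1)j$ for all $j\le J$.

List $Y$ by increasing level. If its $p$-th element has level $j<J$, then $p\le(k+1)(j+1)$. In every case, therefore, that element has weight at least $\lambda_{\lceil p/(k+1)\rceil-1}$. Consequently
$$\prod_{\delta\in Y}\lambda(\delta)\ge\prod_{j<J}\lambda_j^{k+1}=W_2^{-2(k+1)}.$$

Distinct solutions have distinct sets $Y$. Summing over the solutions and using (4),
$$|S|\,W_2^{-2(k+1)}\le\prod_{\delta\in A_0}(1+\lambda(\delta))\le e^{2h}.$$
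Since $W_1\ge2^b$, we obtain
$$\ln|S|\le2(k+1)(b+\ln W_2)\le2(k+1)\Bigl(\frac1{\ln2}+1\Bigr)\ln W\le5(k+1)\ln W.\qquad\square$$

**Corollary 3.** *Given an integer $k\ge\kappa$, $O(n^2q)$ solver calls produce a number $L$ such that $L\le|S|$ with probability at least $3/4$, and $|S|\le L^{20(k+1)}$ always.*

*Proof.* If $b=0$, take $L=1$. Otherwise $|S|\ge2$, and we take $L=\max\{2,W/8\}$. The Markov inequality gives the lower bound. The upper bound follows from $W\le8L\le L^4$. $\square$

## Limits on Competing Techniques

We next compare these guarantees with those of any randomized algorithm that accesses the network only through solver calls. The hard instances adapt a construction that (Feldman, Harshaw, & Karbasi 2017) used for optimization over $k$-extendible systems.

**THEOREM 5.** *The following hold for Boolean networks and sufficiently large $n$.*

*(a) Fix an integer $k\ge2$ and a real $1\le c<k$. Suppose that on every network with $\kappa\le k$ an algorithm returns $L$ with $L\le|S|\le L^c$, with probability at least $3/4$. Then it makes $\exp(n^{\Omega(1)})$ solver calls in the worst case.*

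*(b) Let $1\le s\le n^{1/20}/2$. Under the promise of Theorem 3, estimating $|S|$ within a factor 2 with probability at least $3/4$ requires at least $n^{s/200}/4$ solver calls in the worst case.*

*Proof.* Identify an assignment with its set of ones. Fix $k\ge2$ and $0<\eta<1/3$. Let $m$ be an integer with $1\le m\le n^{\eta/2}/k$, and put $\ell=\lfloor\eta m\rfloor$. Choose $H\subseteq[n]$ uniformly among the sets of size $\lfloor n^{1-\eta}\rfloor$. Define
$$\phi_H(A)=|A\setminus H|+\min\Bigl\{|A\cap H|,\ \ell+\frac{|A\cap H|}{k}\Bigr\},$$
$$S_0=\{A:|A|\le m\},\qquad S_H=\{A:\phi_H(A)\le m\}.$$

Adding an element increases $\phi_H$ by an amount between $1/k$ and 1. So $S_H$ is downward closed. An addition can be offset by removing any $k$ unassigned ones. If there are fewer than $k$, removing all of them leaves only the ones of the consistent partial assignment, which form a solution. Hence $S_H$ has the $k$-exchange property. The same argument shows that $S_0$ is order-insensitive.

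In either family, a partial assignment is consistent exactly when its set $A$ of ones is a solution. We have $S_0\subseteq S_H$. Any $A\in S_H\setminus S_0$ satisfies $|A|\le km$ and $|A\cap H|\ge\ell+1$. For a fixed $A$, this has probability at most
$$(km)^{\ell+1}n^{-\eta(\ell+1)}\le n^{-\eta^2m/2}.$$
Consider an algorithm that makes at most $n^{\eta^2m/2}/4$ calls. Its calls on $S_0$ are independent of $H$. By the union bound, with probability at least $3/4$ it receives the same answers on $S_H$. Its output distributions on $S_0$ and on a random $S_H$ are thus within total variation distance $1/4$.

On the other hand, $|S_0|\le(n+1)^m$, while $S_H$ contains every subset of $H$ of size $p=k(m-\ell)$. Here $k(1-\eta)m\le p\le n^{\eta/2}$. For large $n$,
$$|S_H|\ge(|H|/p)^p\ge(n+1)^{(1-2\eta)p}\ge|S_0|^{k(1-3\eta)}.$$

For (a), choose $\eta$ with $k(1-3\eta)>c$, and take $m=\lfloor n^{\eta/2}/k\rfloor$. A correct output is at most $|S_0|$ on $S_0$ and greater than $|S_0|$ on $S_H$. Success on both would require total variation distance at least $1/2$.

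For (b), take $k=2$, $\eta=1/10$ and $m=s$. Members of $S_H$ have size at most $2s$, so $S_H$ is within Hausdorff distance $s$ of $S_0$. The empty set serves as the given solution for both. Since $|S_H|\ge|S_0|^{1.4}>4|S_0|$, the correct outputs are again disjoint. $\square$

Seeing the constraints does not remove the obstacle at sensitivity 2.

**Proposition 3.** *There are constants $q$ and $c>1$ such that approximating $\ln|S|$ within a factor $c$ is NP-hard for binary constraint networks with domain size at most $q$, sensitivity at most 2, and a polynomial-time consistency test.*

*Proof.* Consider 3-dimensional matching in which each element lies in at most three triples. For some $\gamma>0$, it is NP-hard to approximate the maximum matching size $\nu$ within a factor $1+\gamma$ (Kann 1991; Arora *et al.* 1998).

Create a variable for each element of the first part. It either abstains, or chooses a triple containing that element together with one of $N$ labels. Require the chosen triples to be pairwise disjoint. A partial assignment is consistent exactly when its triples are disjoint. A newly chosen triple conflicts with at most two other variables of a solution, and these can abstain. So $\kappa\le2$.

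Each triple meets at most six others, so there are at most $7\nu$ triples. Therefore $N^\nu\le|S|\le(2^7N)^\nu$. Choose constants $N$ and $c>1$ with $c\,(1+7/\log_2N)\le1+\gamma$. A factor-$c$ approximation of $\ln|S|$ then approximates $\nu$ within $1+\gamma$. $\square$

## Summary and Conclusion

We classified solver-based counting by how much the repairs of SampleSearch depend on the variable ordering. When they do not depend on it, annealing the draws gives an unbiased weight of bounded variance, and hence an FPRAS. When the sensitivity is at most a fixed $k\ge2$, the best factor to which polynomially many solver calls approximate $\ln|S|$ lies between $k$ and $20(k+1)$. The upper end is achieved by two passes through the backtrack-free space.

The results have limits. Bounds on $\kappa$ and $s$ are promises that the algorithms do not verify, although Algorithm 2 is unbiased without them. The hardness results concern the worst network of each class, so particular families with $\kappa\ge2$ can still be easy. We have not determined the best constant in Corollary 3, and we report no experiments. We also leave open whether Theorem 3 holds under the assumption that repair counts for different orderings differ by at most $s$.
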